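\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,mathtools,enumitem}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{label=\rm(\roman*),leftmargin=*,noitemsep}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\eqs}{\mathcal{Q}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\Jrel}{J_K^{\mathrm{rel}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\EE}{\mathsf{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\image}{image}
\DeclareMathOperator*{\minimize}{minimize}
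\DeclareMathOperator*{\sbjto}{subject\;to}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title[The Approximation Threshold of Dictionary Learning]{On the Approximation Threshold of Error Constrained Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Error constrained dictionary learning seeks a list of vectors over which given signals can be represented, within prescribed errors, at the least average cost. Sheriff and Chatterjee used the convex duality of linear inverse problems to obtain an alternating method for this task with a general cost. We determine how close to the optimum any efficient method can come when the cost is an $\ell_s$-norm, $2<s\leq\infty$, and the dictionary is redundant by a large constant factor. The threshold is the reciprocal of the $L_{s/(s-1)}$-norm of a standard Gaussian; for the $\ell_\infty$-cost it is $\sqrt{\pi/2}$. Every smaller ratio is NP-hard, at every fixed error level and regularization parameter, and every larger ratio is attained by a random dictionary. The proof also gives tight inapproximability for the associated matrix factorization norms.
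\end{abstract}

\maketitle

\section{Introduction}
A dictionary is a finite list of vectors, called atoms, whose linear combinations are used to represent signals. When there are more atoms than dimensions, a signal has many representations, and one of them is selected by minimizing a cost. The $\ell_1$-norm favours sparse representations and the Euclidean norm those of least energy. The $\ell_s$-norms with $s>2$, and the $\ell_\infty$-norm most of all, spread a signal evenly over its coefficients. The resulting \emph{Kashin} or \emph{democratic} representations tolerate quantization and loss of coefficients, and have low peak power \cite{LV10}, \cite{SGYB14}.

To learn a dictionary is to fit it to data. Given samples $x_1,\ldots,x_T\in\R^n$, error bounds $\epsilon_t$ and a cost $c$, the error constrained version of this task is
\begin{equation}\label{eq:intro}
\begin{cases}
\begin{aligned}
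&\minimize_{D,\,(f_t)_t} && \frac1T\sum_{t=1}^T c(f_t)\\
&\sbjto && D\in\DD,\quad \norm{x_t-Df_t}\leq\epsilon_t\ \text{ for all }t,
\end{aligned}
\end{cases}
\end{equation}
where $\DD$ is the set of $n\times K$ matrices with columns of length at most one.

For a fixed $D$, problem \eqref{eq:intro} splits into $T$ Linear Inverse Problems (LIPs). Sheriff and Chatterjee \cite{SC19a} worked out the convex duality of the LIP for a general homogeneous cost, and derived a min-max form in which $D$ enters the objective. This lets one attack \eqref{eq:intro} by alternating between two convex-concave problems \cite{SC19b}, and it has also led to faster solvers for a single LIP \cite{SRM22}. The alternation never increases the cost, but this does not say how far from the optimum it ends. For the squared Euclidean cost with zero error, an optimal dictionary is known explicitly \cite{SC17}. One may therefore ask whether a better reformulation would solve \eqref{eq:intro} for other costs, or at least supply an exact dual, and if not, how close it could come.

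Dictionary learning is known to be NP-hard when sparsity is measured by counting non-zero coefficients \cite{Til15}, \cite{RTL15}, and bi-criteria approximations for that setting are given in \cite{BT19}. With such a count, even encoding one sample over a given dictionary is hard. In \eqref{eq:intro} with a norm as the cost, encoding is a convex problem, so any hardness has to come from the choice of the dictionary alone.

We settle the question for the costs $\norm{\cdot}_s$, $2<s\leq\infty$, and their powers. Let $r$ be the exponent conjugate to $s$, and let $\gamma_r$ be the $L_r$-norm of a standard Gaussian. We prove that approximating \eqref{eq:intro} with $c=\norm{\cdot}_s$ within any factor below $1/\gamma_r$ is NP-hard. Conversely, once $K/n$ exceeds a constant, any factor above $1/\gamma_r$ is attained by normalizing Gaussian vectors with a fitted covariance. In the worst case, then, no efficient method does better than fitting a covariance matrix and drawing the atoms at random.

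The constant $1/\gamma_r$ is familiar from the computation of the $\ell_2\to\ell_r$ operator norm. There it is attained by semidefinite programming \cite{Nes98}, \cite{Ste05}. Improving on it is NP-hard, by Bri\"et, Regev and Saket \cite{BRS15} for $r=1$ and by Bhattiprolu et al.\ \cite{BGGLT18} for $1<r<2$, both building on \cite{GRSW16}. Bach \cite{Bac13} carried the semidefinite guarantees over to the dual norms, which describe factorizations with an unrestricted number of atoms. Our algorithm is an adaptation of these relaxations.

The lower bound is the main contribution. Dictionary learning lies on the dual side of the operator norm, and the general reductions between a norm and its dual \cite{GLS88}, \cite{FL16} need nearly exact answers, so they do not preserve a constant factor. Concretely, the reductions of \cite{BRS15}, \cite{BGGLT18} turn a satisfying assignment of a formula into \emph{one} good vector. A dictionary needs many good vectors, and together they must reproduce samples that were written down without knowledge of any satisfying assignment.

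We get past this by making the good vector random in such a way that its second moment matrix can be computed from the formula alone. The samples are built from the columns of that matrix. This is a weak zero-knowledge property, in the spirit of the two-prover proofs of \cite{DFKNS92}. The idea of using a locally simulatable proof to show that a consistency problem is hard comes from Broadbent and Grilo \cite{BG20}, who applied it to quantum marginals. Here we obtain the property without any loss in the constant. We know of no earlier tight inapproximability result for \eqref{eq:intro} or for the factorization norms of Corollary \ref{cor:norms}(i).

Section \ref{sec:results} fixes the problem and states the results. Section \ref{sec:proofs} constructs the hard instances, proves the lower bounds, and ends with the matching algorithm.

\section{Formal problem statement and main results}\label{sec:results}
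We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Euclidean inner product and norm. Fix a rational $p>0$ and an exponent $s\in\,]2,+\infty]$ that is rational or infinite. Let $r\in[1,2[$ satisfy $1/r+1/s=1$. The cost is $c(f)=\norm{f}_s^p$, and for a standard Gaussian $g$ we put
\[
\gamma_r\coloneqq(\EE|g|^r)^{1/r}<1,\qquad\text{so that }\gamma_1=\sqrt{2/\pi}.
\]
Following \cite{SC19a}, we allow a regularization parameter $\delta\geq0$ and define the cost of encoding $x$ over $D$ by
\begin{equation}\label{eq:lip}
C_\delta(D,x,\epsilon)\coloneqq\min\big\{\cc^p:\ \norm{f}_s\leq\cc,\ \ \norm{x-Df}\leq\epsilon+\delta\cc\big\},
\end{equation}
with value $+\infty$ if no pair $(\cc,f)$ is feasible. The dictionary learning problem is to attain
\begin{equation}\label{eq:dl}
J_K^*\coloneqq\inf_{D\in\DD}J(D),\qquad\text{where }J(D)\coloneqq\frac1T\sum_{t=1}^TC_\delta(D,x_t,\epsilon_t).
\end{equation}
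For $\delta=0$ this is \eqref{eq:intro}. A sample with $\norm{x_t}\leq\epsilon_t$ costs nothing over any dictionary, and we assume that there is none.

We use the strong duality of the LIP \cite[Theorem 2.7 and Lemma 3.7]{SC19a} in the following form. For every $\cc>0$, we have $C_\delta(D,x,\epsilon)\leq\cc^p$ if and only if
\begin{equation}\label{eq:duality}
\ip{\lambda}{x}-\epsilon\norm{\lambda}\ \leq\ \cc\,\big(\norm{D^\top\lambda}_r+\delta\norm{\lambda}\big)\qquad\text{for all }\lambda\in\R^n.
\end{equation}

\begin{definition}
An algorithm \emph{attains the ratio} $\rho$ if, on rational input, it returns $D\in\DD$ with $J(D)\leq\rho J_K^*$, in time polynomial in $K$ and the bit length of the input. A randomized algorithm has to do so with probability at least $3/4$.
\end{definition}

\subsection{Main results and discussion}
\subsubsection{The lower bound}
By a formula we always mean a Boolean formula in $3$-CNF.

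\begin{theorem}\label{thm:lower}
Fix rational numbers $\epsilon\in[0,1[$ and $\delta\geq0$, and let $1\leq\rho<\gamma_r^{-p}$. There are an integer $A$ and a deterministic polynomial-time map that sends a formula $\Phi$ to unit vectors $x_1,\ldots,x_T\in\Q^n$ and a rational $\theta>0$ with the following properties. If $\epsilon_t=\epsilon$ for all $t$, then for every $K\geq An$:
\begin{enumerate}
\item if $\Phi$ is satisfiable, then $J_K^*\leq\theta K^{-p/r}$;
\item if $\Phi$ is unsatisfiable, then $J_K^*>\rho\,\theta K^{-p/r}$;
\item a polynomial-time test, given $\Phi$ and a rational $D\in\DD$, accepts whenever $J(D)\leq\rho\,\theta K^{-p/r}$ and rejects whenever $\Phi$ is unsatisfiable.
\end{enumerate}
\end{theorem}

A dual variable $\lambda$ certifies a lower bound on the cost of an LIP, and by \eqref{eq:duality} these bounds come arbitrarily close to the truth. The theorem limits every attempt to extend this to \eqref{eq:dl}. Say that \eqref{eq:dl} has \emph{certificates of ratio} $\rho$ if some polynomial-time verifier accepts only true claims of the form $J_K^*\geq b$, and every instance has an accepted claim with $b\geq J_K^*/\rho$ whose statement and certificate have polynomial length.

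\begin{corollary}\label{cor:hard}
Let $\epsilon,\delta,\rho$ be as in Theorem \ref{thm:lower}, and fix an integer $A'\geq1$. Consider the instances of \eqref{eq:dl} with unit samples, $\epsilon_t=\epsilon$ and $K=A'n$.
\begin{enumerate}
\item No deterministic algorithm attains the ratio $\rho$ unless $\mathrm{P}=\mathrm{NP}$, and no randomized one does unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\item There are no certificates of ratio $\rho$ unless $\mathrm{NP}=\mathrm{coNP}$.
\end{enumerate}
\end{corollary}

\subsubsection{The matching upper bound}
From now on $\kappa\coloneqq K^{1/r}$. Consider the following convex problem in a symmetric $n\times n$ matrix $M$, vectors $z_t\in\R^n$ and numbers $u_t>0$:
\begin{equation}\label{eq:relax}
\Jrel\coloneqq
\begin{cases}
\begin{aligned}
&\inf && \frac1T\sum_{t=1}^Tu_t^{-p}\\
&\sbjto &&
\begin{cases}
\tr M\leq1,\quad z_tz_t^\top\preceq M,\\
\norm{u_tx_t-\kappa z_t}\leq\epsilon_tu_t+\delta\quad\text{for all }t.
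\end{cases}
\end{aligned}
\end{cases}
\end{equation}

\begin{theorem}\label{thm:upper}
For every $\rho>\gamma_r^{-p}$ there is an integer $A$ such that, for all data $(x_t,\epsilon_t)_t$, all $\delta\geq0$ and all $K\geq An$,
\[
\Jrel\leq J_K^*\leq\rho\,\Jrel .
\]
Moreover, a randomized algorithm attains the ratio $\rho$ on these instances.
\end{theorem}

Thus $\gamma_r^{-p}$ is the threshold both for finding a redundant dictionary and for certifying a lower bound on its cost. It equals $\sqrt{\pi/2}$ for the peak amplitude $\norm{f}_\infty$, and $\pi/2$ for the peak power $\norm{f}_\infty^2$.

\begin{remark}
The alternating method of \cite{SC19a} never increases $J$. Started from the dictionary of Theorem \ref{thm:upper}, it therefore inherits the ratio $\rho$. By Corollary \ref{cor:hard}, no initialization, step rule or reformulation that runs in polynomial time takes its worst-case ratio below $\gamma_r^{-p}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Choosing a fixed $\delta>0$ does not change this.
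\end{remark}

\begin{remark}
For small $K/n$, and in particular for $K=n$, we prove only the lower bound. We make no claim about the sparsity inducing range $1\leq s<2$.
\end{remark}

\subsection{Correlation matrices and factorization norms}
Theorem \ref{thm:lower} rests on the following statement about second moments of sign vectors.

\begin{proposition}\label{prop:sigma}
For every $r\in[1,2[$ and $\eta>0$ there are a constant $c_0>0$ and a deterministic polynomial-time map from formulas $\Phi$ to symmetric matrices $\Sigma\in\Q^{N\times N}$, with unit diagonal and entries in $[-1,1]$, such that the following hold.
\begin{enumerate}
\item If $\Phi$ is satisfiable, there is a random vector $\sigma\in\{\pm1\}^N$ with
\[
\EE\sigma\sigma^\top=\Sigma\qquad\text{and}\qquad\EE|\ip{\lambda}{\sigma}|\geq c_0\ip{\lambda}{\Sigma\lambda}^{1/2}\quad\text{for all }\lambda\in\R^N.
\]
\item If $\Phi$ is unsatisfiable, then
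\[
\norm{y}_r\leq(\gamma_r+\eta)\,N^{1/r-1/2}\norm{y}\qquad\text{for all }y\in\image(\Sigma).
\]
\end{enumerate}
\end{proposition}

\begin{corollary}\label{cor:norms}
The following norms of a rational matrix $X$ are NP-hard to approximate.
\begin{enumerate}
\item The norm $\inf\big\{\sum_j\norm{g_j}\,\norm{f_j}_s: X=\sum_jg_jf_j^\top\big\}$, within any factor below $1/\gamma_r$.
\item The atomic norm whose unit ball is the convex hull of the rank-one matrices with entries $\pm1$, within any factor below $\pi/2$.
\end{enumerate}
\end{corollary}

\begin{remark}
The factor in (i) matches the one obtained by dualizing the semidefinite relaxations of \cite{Nes98}, \cite{Ste05}. The norm in (ii) is one of the costs proposed for LIPs in \cite{CRPW12}. Exact membership in the closely related correlation polytope was shown to be NP-complete in \cite{Pit91}.
\end{remark}

\section{Theory, discussion and proofs}\label{sec:proofs}
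We rely on two results from complexity theory. The first is the PCP theorem \cite{ALMSS98}. It provides an absolute constant $\beta_0>0$ and a polynomial-time transformation of formulas that preserves satisfiability and unsatisfiability. In its output every clause has three distinct variables, and if the output is unsatisfiable, every assignment violates at least a fraction $\beta_0$ of the clauses. We assume throughout that $\Phi$ has been transformed in this way.

The second is the parallel repetition theorem \cite{Raz98}. If a two-player one-round game has value at most $1-\beta<1$, then its $R$-fold parallel repetition has value at most $\vartheta^R$, where $\vartheta<1$ depends only on $\beta$ and on the number of possible answers.

\subsection{A system of equations with known pairwise marginals}
We convert $\Phi$ into a system $\eqs$ of equations over $\mathbb{F}_2$. The construction combines additive secret sharing, much as in \cite{IKOS07}, with Tseitin's parity equations on a graph.

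For each variable $i$ of $\Phi$ introduce three unknowns $w_{i,1},w_{i,2},w_{i,3}$, called its \emph{shares}, and read their sum $w_i$ as the value of $i$. Consider a clause on the variables $i_1,i_2,i_3$. Choose $\beta_1,\beta_2,\beta_3\in\mathbb{F}_2$ so that its $k$-th literal is false exactly when $w_{i_k}+\beta_k=1$. Take a complete graph on the $27$ vertices $g\in\{1,2,3\}^3$, a separate one for each clause, and place an unknown $z_{\{g,g'\}}$ on each edge. The clause contributes the $27$ equations
\begin{equation}\label{eq:system}
\sum_{g'\neq g}z_{\{g,g'\}}=\prod_{k=1}^3\big(w_{i_k,g_k}+\beta_k\big),\qquad g\in\{1,2,3\}^3.
\end{equation}
Their sum reads $0=\prod_k(w_{i_k}+\beta_k)$, which says that the clause is satisfied.

An equation $Q\in\eqs$ involves $26$ edge unknowns and $3$ shares. Let $L_Q$ be the set of the $2^{28}$ assignments to these unknowns that satisfy $Q$. For two equations $Q,Q'$, possibly equal, let $\mu_{Q,Q'}$ be the uniform distribution on the pairs $(\ell,\ell')\in L_Q\times L_{Q'}$ that agree on their common unknowns. These distributions can be written down whether or not $\Phi$ is satisfiable.

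\begin{lemma}\label{lem:system}
The system $\eqs$ has the following properties.
\begin{enumerate}
\item For every equation $Q'$ and every unknown $w$, the law of $(\ell(w),\ell')$ under $\mu_{Q,Q'}$ is the same for all equations $Q$ that contain $w$.
\item If $\Phi$ is satisfiable, there is a random solution of $\eqs$ whose restrictions to any two equations $Q,Q'$ have joint law $\mu_{Q,Q'}$. It is a function of independent fair bits, and its restriction to one equation depends on at most $331$ of them.
\item If $\Phi$ is unsatisfiable, every assignment violates at least a fraction $\beta_0/27$ of $\eqs$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We claim that $\ell'$ is uniform on $L_{Q'}$, that $\ell(w)=\ell'(w)$ if $w$ occurs in $Q'$, and that otherwise $\ell(w)$ is a fair bit independent of $\ell'$. This description does not mention $Q$, and it is clear when $Q=Q'$. If $Q\neq Q'$, the two equations have at most one edge in common. Pick an edge unknown $z\neq w$ of $Q$ that is absent from $Q'$. An agreeing pair is specified by an arbitrary $\ell'\in L_{Q'}$ together with arbitrary values of the unknowns of $Q$ that are outside $Q'$ and different from $z$, because $Q$ then determines $z$. The claim follows.

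(ii) We use an elementary fact. Prescribe, at each vertex of a connected graph, the sum in $\mathbb{F}_2$ of the values on the incident edges. If the prescribed values add up to zero, then any values on the edges outside a spanning tree extend uniquely to a solution, as one sees by removing leaves one at a time.

Fix a satisfying assignment. For each variable, draw two shares as fair bits and let the third be determined by the value of the variable. For each clause, the right-hand sides of \eqref{eq:system} now add up to zero. Draw the $351-26=325$ edges outside a fixed spanning tree as fair bits, and extend. Given the shares, this is a uniform solution of the equations of the clause, drawn independently for different clauses. The unknowns of one equation depend on at most $6+325$ bits.

Now fix $Q$ and $Q'$. Together they contain at most two shares of any variable, so the shares occurring in them are independent fair bits. Condition on all the shares, and consider one or two equations of a single clause. Any values of their edge unknowns that satisfy them extend to a solution of all $27$ equations. Indeed, the remaining equations prescribe sums, with total zero, on the complete graph formed by the remaining $25$ or $26$ vertices. Restriction is therefore an affine surjection between the two solution sets, and it maps the uniform law to the uniform law.

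Hence, given the shares, the edge unknowns of $Q$ and $Q'$ are uniform among the values satisfying these two equations. The number of such values does not depend on the shares. The joint law of the two restrictions is thus $\mu_{Q,Q'}$.

(iii) The shares define an assignment of $\Phi$. For every clause that it violates, at least one of the $27$ equations \eqref{eq:system} fails.
\end{proof}

\subsection{The correlation matrix}
Let $R\leq B$ be positive integers, to be chosen depending only on $r$ and $\eta$. For $v=(v_1,\ldots,v_B)\in\eqs^B$, put $L_v\coloneqq L_{v_1}\times\cdots\times L_{v_B}$, and call the elements of $L_v$ \emph{labels}. The matrix $\Sigma$ is indexed by the pairs $(v,\omega)$ with $v\in\eqs^B$ and $\omega\in\{\pm1\}^{L_v}$, and is defined by
\begin{equation}\label{eq:sigma}
\Sigma_{(v,\omega),(v',\omega')}\coloneqq\sum_{\ell\in L_v}\ \sum_{\ell'\in L_{v'}}\omega(\ell)\,\omega'(\ell')\prod_{k=1}^B\mu_{v_k,v'_k}(\ell_k,\ell'_k).
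\end{equation}
Its order $N=|\eqs|^B\,2^{2^{28B}}$ is polynomial in the size of $\Phi$, and it can be computed in polynomial time. It is symmetric, with entries in $[-1,1]$. Its diagonal entries equal one because $\mu_{Q,Q}$ is supported on the pairs with $\ell=\ell'$.

A \emph{view} of $v$ is a triple $u=\big(I,(w_k)_{k\in I},(v_k)_{k\notin I}\big)$, where $I\subseteq\{1,\ldots,B\}$ has $R$ elements and $w_k$ is one of the $29$ unknowns of $v_k$. The same $u$ can be a view of several tuples $v$. It comes with the projection
\[
\pi_{v,u}(\ell)\coloneqq\big((\ell_k(w_k))_{k\in I},\ (\ell_k)_{k\notin I}\big),\qquad\ell\in L_v,
\]
whose fibres have at most $F\coloneqq2^{28R}$ elements. We call a family of vectors $a_v\in\R^{L_v}$, $v\in\eqs^B$, \emph{consistent} if the sums
\begin{equation}\label{eq:consistent}
b_u(\bar\ell)\coloneqq\sum_{\ell\,:\ \pi_{v,u}(\ell)=\bar\ell}a_v(\ell)
\end{equation}
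are the same for all $v$ of which $u$ is a view.

\begin{lemma}\label{lem:image}
Every $y\in\image(\Sigma)$ has the form $y(v,\omega)=\ip{a_v}{\omega}$ for a consistent family $(a_v)_v$.
\end{lemma}

\begin{proof}
Consistency is a linear condition, so it suffices to treat the column of $\Sigma$ indexed by some $(v',\omega')$. This column has the stated form with
\[
a_v(\ell)=\sum_{\ell'\in L_{v'}}\omega'(\ell')\prod_{k=1}^B\mu_{v_k,v_k'}(\ell_k,\ell_k').
\]
Summing over a fibre of $\pi_{v,u}$ leaves the factors with $k\notin I$ unchanged, and their equations $v_k$ are recorded in $u$. Each factor with $k\in I$ is replaced by the law of $(\ell_k(w_k),\ell_k')$. By Lemma \ref{lem:system}(i), this law depends on $w_k$ and $v_k'$ but not on $v_k$.
\end{proof}

The next lemma is the list decoding argument of \cite{GRSW16}, \cite{BRS15}, written out for our system. Taking $B$ much larger than $R$ is Khot's device for making the projections nearly injective \cite{Kho02}.

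\begin{lemma}\label{lem:decode}
For every $\zeta\in\,]0,1[$ one can choose $R$ and $B$, depending only on $\zeta$, so that the following holds. If $\Phi$ is unsatisfiable and $(a_v)_v$ is consistent, then at most a fraction $\zeta$ of the tuples $v$ satisfy
\begin{equation}\label{eq:spiky}
\norm{a_v}_\infty\geq\zeta\qquad\text{and}\qquad\norm{a_v}\leq1/\zeta.
\end{equation}
\end{lemma}

\begin{proof}
Consider the following game. The first player receives a uniform $Q\in\eqs$ and answers with some $\ell\in L_Q$. The second receives a uniform unknown $w$ of $Q$ and answers with a bit. They win if this bit is $\ell(w)$. A strategy of the second player is an assignment to all the unknowns, so by Lemma \ref{lem:system}(iii) the value is at most $1-\beta_0/(27\cdot29)$. The $R$-fold repetition thus has value at most $\vartheta^R$ for an absolute constant $\vartheta<1$. Choose $R$, and then $B$, such that
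\[
\vartheta^R\leq\zeta^5/32\qquad\text{and}\qquad B\geq RH^2,\quad\text{where }H\coloneqq16F^2/\zeta^4.
\]

Now give the first player a uniform $v\in\eqs^B$ and the second a uniform view $u$ of $v$. The first answers with a label $\ell_v$ that maximizes $|a_v(\ell)|$. The second answers with a uniform element of
\[
\mathcal{L}_u\coloneqq\{\bar\ell:\ |b_u(\bar\ell)|\geq\zeta/2\},
\]
or arbitrarily if this set is empty. By consistency, $\mathcal{L}_u$ depends on $u$ alone. Say that the players \emph{agree} if the second answer is $\pi_{v,u}(\ell_v)$. Conditionally on $I$ and $(v_k)_{k\notin I}$, the remaining questions are those of the $R$-fold repetition, and agreement wins all its rounds. Hence the players agree with probability at most $\vartheta^R$.

Fix a tuple $v$ satisfying \eqref{eq:spiky}, and call a label \emph{heavy} if $|a_v(\ell)|\geq\zeta/(4F)$. There are at most $H$ heavy labels. Two distinct labels differ in some coordinate $k$, and they can share a fibre only if $k\in I$, which has probability $R/B$. So with probability at least $1-H^2R/(2B)\geq1/2$, no fibre contains two heavy labels.

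Suppose that this event occurs. In each fibre, the labels that are not heavy contribute at most $\zeta/4$ in absolute value to \eqref{eq:consistent}. It follows that $|b_u(\pi_{v,u}(\ell_v))|\geq3\zeta/4$, and so $\pi_{v,u}(\ell_v)\in\mathcal{L}_u$. It also follows that the fibre over each element of $\mathcal{L}_u$ contains a label with $|a_v(\ell)|\geq\zeta/4$, and so $|\mathcal{L}_u|\leq16/\zeta^4$. Given such a $v$, the players therefore agree with probability at least $\zeta^4/32$. The fraction of these tuples is at most $32\vartheta^R/\zeta^4\leq\zeta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sigma}]
Pick $\eta'\in\,]0,1[$ with $\gamma_r^r+3\eta'\leq(\gamma_r+\eta)^r$. There is a $\zeta_0\in\,]0,1[$ such that, in every dimension and for a uniform sign vector $\omega$,
\begin{equation}\label{eq:clt}
\norm{a}_\infty\leq\zeta_0\norm{a}\quad\Longrightarrow\quad\EE|\ip{a}{\omega}|^r\leq(\gamma_r^r+\eta')\norm{a}^r.
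\end{equation}
Indeed, along any sequence of unit vectors $a$ with $\norm{a}_\infty\to0$, the sums $\ip{a}{\omega}$ tend in law to a standard Gaussian by Lindeberg's theorem. Their $r$-th absolute moments converge as well, since $r<2$ and their second moments equal one. Choose $0<\zeta\leq\zeta_0\eta'$ with $(2\zeta)^{1-r/2}\leq\eta'$, take $R$ and $B$ from Lemma \ref{lem:decode}, and define $\Sigma$ by \eqref{eq:sigma}.

(i) Draw $B$ \emph{independent} copies of the random solution in Lemma \ref{lem:system}(ii). For $v\in\eqs^B$, let $\ell(v)$ be the label whose $k$-th coordinate is the restriction of the $k$-th copy to $v_k$, and set
\[
\sigma(v,\omega)\coloneqq\omega(\ell(v)).
\]
Two tuples $v,v'$ inspect at most two equations in each copy, however large $B$ is. The pair $(\ell(v),\ell(v'))$ therefore has law $\prod_k\mu_{v_k,v_k'}$, which gives $\EE\sigma\sigma^\top=\Sigma$.

Each entry of $\sigma$ depends on at most $331B$ of the underlying fair bits. Writing the bits as signs, $\ip{\lambda}{\sigma}$ is a real polynomial of degree at most $331B$ in them. Every polynomial $P$ of degree at most $d$ in independent fair signs satisfies $(\EE P^2)^{1/2}\leq e^{d}\EE|P|$ \cite[Theorem 9.22]{OD14}. We may thus take $c_0=e^{-331B}$.

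(ii) Let $y\in\image(\Sigma)$ be scaled so that $\norm{y}^2=N$, and let $(a_v)_v$ be given by Lemma \ref{lem:image}. For uniform $v$ and $\omega$ we have
\[
\EE_v\norm{a_v}^2=1,\qquad\frac1N\norm{y}_r^r=\EE_v\EE_\omega|\ip{a_v}{\omega}|^r,\qquad\EE_\omega|\ip{a_v}{\omega}|^r\leq\norm{a_v}^r.
\]
We bound the contributions of three classes of tuples to the middle expression.

By Markov's inequality, at most a fraction $\zeta^2$ of the tuples have $\norm{a_v}>1/\zeta$. By Lemma \ref{lem:decode}, those with $\norm{a_v}_\infty\geq\zeta$ then form a fraction at most $2\zeta$. By H\"older's inequality they contribute at most $(2\zeta)^{1-r/2}\leq\eta'$. The tuples with $\norm{a_v}\leq\eta'$ contribute at most $\eta'$. All other tuples satisfy $\norm{a_v}_\infty<\zeta\leq\zeta_0\norm{a_v}$, and by \eqref{eq:clt} they contribute at most $\gamma_r^r+\eta'$. Altogether $\norm{y}_r^r\leq N(\gamma_r+\eta)^r$, as required.
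\end{proof}

\subsection{From correlation matrices to dictionaries}
The columns of $\Sigma$ will provide the samples. The columns of the projector onto $\image(\Sigma)$ will provide dual variables for the LIPs, and these variables will not depend on the dictionary.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Since $\rho<\gamma_r^{-p}$, there is a rational $\eta\in\,]0,1/2[$ with
\begin{equation}\label{eq:eta}
\rho\,(1+\eta)^2\Big(\frac{1+\eta}{1-\eta}\Big)^p<\Big(\frac{1-\eta}{\gamma_r+3\eta}\Big)^p.
\end{equation}
Take $\Sigma$ and $c_0$ from Proposition \ref{prop:sigma}, and fix an integer $A\geq\max\{16/(c_0\eta)^2,\ (\delta/\eta)^2\}$.

\smallskip\noindent\textsf{Step 1: The samples.}
Let $\HH\coloneqq\image(\Sigma)\subseteq\R^N$ and $n\coloneqq\dim\HH$, and let $\Pi$ be the orthogonal projector onto $\HH$. We identify $\HH$ with $\R^n$ through the orthonormal basis obtained from the columns of $\Sigma$ by the Gram--Schmidt process. This basis can be computed to polynomially many bits in polynomial time. With $e_1,\ldots,e_N$ the standard basis of $\R^N$, define vectors of $\HH$ by
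\[
\xi_i\coloneqq N^{-1/2}\,\Sigma e_i,\qquad\lambda_i\coloneqq N^{1/2}\,\Pi e_i.
\]
They satisfy
\begin{equation}\label{eq:basic}
\ip{\lambda_i}{\xi_i}=\Sigma_{ii}=1,\qquad\norm{\xi_i}\leq1,\qquad\norm{\lambda_i}\leq\sqrt N,\qquad\frac1N\sum_{i=1}^N\norm{\lambda_i}^2=n.
\end{equation}
The non-zero eigenvalues of a symmetric rational matrix are at least $2^{-\mathrm{poly}}$ in absolute value, the polynomial being in its bit length. So we can compute a rational $\tau\in\,]0,N^{-1/2}]$ with
\begin{equation}\label{eq:tau}
\max_i|\ip{\lambda}{\xi_i}|\geq\frac1N\norm{\Sigma\lambda}\geq\tau\norm{\lambda}\qquad\text{for all }\lambda\in\HH.
\end{equation}

Let $\alpha_i>0$ be the unique number for which
\[
\bar x_i\coloneqq\alpha_i\xi_i+\epsilon\,\lambda_i/\norm{\lambda_i}
\]
has unit length. By \eqref{eq:basic} we have $\alpha_i\norm{\xi_i}\leq1\leq\alpha_i+\epsilon$ and $\norm{\xi_i}\geq N^{-1/2}$, so that $1-\epsilon\leq\alpha_i\leq\sqrt N$. By rounding in a stereographic chart of the sphere, compute a unit vector $x_i\in\Q^n$ with
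\begin{equation}\label{eq:round}
\norm{x_i-\bar x_i}\leq(1-\epsilon)\eta\tau\leq\eta\tau\alpha_i.
\end{equation}

We cancel the factors $\alpha_i$ by repeating samples. Take a polynomially bounded integer $W\geq2N^{p/2}/\eta$. The interval $[W\alpha_i^{-p},(1+\eta)W\alpha_i^{-p}]$ has length at least two, so an integer $m_i$ in it can be found from an approximation of $\alpha_i$. The data consist of $m_i$ copies of each $x_i$, and $T=\sum_im_i$ is polynomially bounded. With $\Theta\coloneqq WN/T$, every dictionary satisfies
\begin{equation}\label{eq:weights}
\Theta\,\bar J(D)\leq J(D)\leq(1+\eta)\,\Theta\,\bar J(D),\quad\text{where }\bar J(D)\coloneqq\frac1N\sum_{i=1}^N\frac{C_\delta(D,x_i,\epsilon)}{\alpha_i^p}.
\end{equation}
Finally, choose a rational $\theta$ with
\begin{equation}\label{eq:theta}
(1+\eta)\Big(\frac{1+\eta}{1-\eta}\Big)^p\Theta\ \leq\ \theta\ \leq\ (1+\eta)^2\Big(\frac{1+\eta}{1-\eta}\Big)^p\Theta.
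\end{equation}
In the remaining steps $K\geq An$ is arbitrary.

\smallskip\noindent\textsf{Step 2: Satisfiable formulas.}
Let $\sigma$ be as in Proposition \ref{prop:sigma}(i). It lies in $\HH$ almost surely, because $\EE\norm{\sigma-\Pi\sigma}^2=\tr(\Sigma-\Pi\Sigma)=0$. Inverting $\Sigma$ on $\HH$, the vector $Z\coloneqq\Sigma^{-1/2}\sigma$ has $\EE\norm{Z}^2=n$. Let $Z_1,\ldots,Z_K$ be independent copies of $Z$, and let $\varepsilon_j$ be independent fair signs. The symmetrization and contraction inequalities \cite[Lemma 6.3 and Theorem 4.12]{LT91} give
\[
\EE\sup_{\norm{w}\leq1}\Big|\frac1K\sum_{j=1}^K|\ip{w}{Z_j}|-\EE|\ip{w}{Z}|\Big|
\leq\frac4K\EE\Big\lVert\sum_{j=1}^K\varepsilon_jZ_j\Big\rVert\leq4\sqrt{\frac nK}\leq c_0\eta.
\]
Substituting $w=\Sigma^{1/2}\lambda$, we find sign vectors $\sigma^1,\ldots,\sigma^K\in\HH$ such that, for all $\lambda\in\HH$,
\[
\frac1K\sum_{j=1}^K|\ip{\lambda}{\sigma^j}|\geq\EE|\ip{\lambda}{\sigma}|-c_0\eta\ip{\lambda}{\Sigma\lambda}^{1/2}\geq(1-\eta)\EE|\ip{\lambda}{\sigma}|.
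\]
Let $D\in\DD$ have the atoms $N^{-1/2}\sigma^j$. Since $\ip{\lambda}{\xi_k}=N^{-1/2}\EE[\sigma_k\ip{\lambda}{\sigma}]$, we obtain
\[
\norm{D^\top\lambda}_r\geq\frac{\kappa}{K}\norm{D^\top\lambda}_1\geq(1-\eta)\,\kappa\max_k|\ip{\lambda}{\xi_k}|.
\]
Together with \eqref{eq:round} and \eqref{eq:tau}, this shows that for all $i$ and all $\lambda\in\HH$,
\begin{align*}
\ip{\lambda}{x_i}-\epsilon\norm{\lambda}&\leq\alpha_i\ip{\lambda}{\xi_i}+\eta\tau\alpha_i\norm{\lambda}\\
&\leq(1+\eta)\,\alpha_i\max_k|\ip{\lambda}{\xi_k}|\leq\frac{1+\eta}{1-\eta}\cdot\frac{\alpha_i}{\kappa}\,\norm{D^\top\lambda}_r.
\end{align*}
By \eqref{eq:duality}, $\bar J(D)\leq\big(\frac{1+\eta}{1-\eta}\big)^p\kappa^{-p}$. Now \eqref{eq:weights} and \eqref{eq:theta} give $J(D)\leq\theta\kappa^{-p}$, which is (i).

\smallskip\noindent\textsf{Step 3: A lower bound for every dictionary.}
This step applies to any $\Phi$. By \eqref{eq:basic}, \eqref{eq:round} and $\tau\leq N^{-1/2}$,
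\[
\ip{\lambda_i}{x_i}-\epsilon\norm{\lambda_i}\geq\alpha_i-\eta\tau\alpha_i\norm{\lambda_i}\geq(1-\eta)\alpha_i.
\]
For any $D\in\DD$, using $\lambda_i$ in \eqref{eq:duality} therefore yields
\[
\frac{C_\delta(D,x_i,\epsilon)}{\alpha_i^p}\geq\Big(\frac{1-\eta}{\norm{D^\top\lambda_i}_r+\delta\norm{\lambda_i}}\Big)^p,
\]
where the cost is infinite if the denominator vanishes. Define
\[
\Psi(D)\coloneqq\frac1{\kappa N}\sum_{i=1}^N\norm{D^\top\lambda_i}_r.
\]
By \eqref{eq:basic}, the average of $\delta\norm{\lambda_i}$ is at most $\delta\sqrt n\leq\eta\sqrt K\leq\eta\kappa$. The denominators thus average to at most $\kappa(\Psi(D)+\eta)$. Jensen's inequality for $t\mapsto t^{-p}$ and \eqref{eq:weights} give
\begin{equation}\label{eq:psi}
J(D)\geq\Theta\,\kappa^{-p}\Big(\frac{1-\eta}{\Psi(D)+\eta}\Big)^p.
\end{equation}

\smallskip\noindent\textsf{Step 4: Unsatisfiable formulas and the test.}
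Suppose that $\Phi$ is unsatisfiable. View an atom $d$ as an element of $\HH\subseteq\R^N$. Then $\ip{\lambda_i}{d}$ is $\sqrt N$ times its $i$-th coordinate, and Proposition \ref{prop:sigma}(ii) gives $\frac1N\sum_i|\ip{\lambda_i}{d}|^r\leq(\gamma_r+\eta)^r$. Summing over the $K$ atoms, we get
\[
\Psi(D)\leq\frac1\kappa\Big(\frac1N\sum_{i=1}^N\norm{D^\top\lambda_i}_r^r\Big)^{1/r}\leq\gamma_r+\eta\qquad\text{for all }D\in\DD.
\]
Assertion (ii) now follows from \eqref{eq:psi}, \eqref{eq:eta} and \eqref{eq:theta}.

The same three inequalities show, for any $\Phi$, that $J(D)\leq\rho\,\theta\kappa^{-p}$ forces $\Psi(D)>\gamma_r+2\eta$. The test in (iii) computes $\Psi(D)-\gamma_r$ to within $\eta/4$, and accepts if the result exceeds $3\eta/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:hard}]
Start from the instance of Theorem \ref{thm:lower}. If $A'\geq A$, take $K=A'n$. Otherwise, append zero coordinates to raise the dimension to $An$, and take $K=A'An$. Projecting the atoms onto the original coordinates does not increase $J$, so this leaves $J_K^*$ unchanged.

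For (i), run the algorithm, project its output, and apply the test of Theorem \ref{thm:lower}(iii). This decides whether $\Phi$ is satisfiable. For (ii), note that an accepted claim $J_K^*\geq b$ of polynomial length with $b>\theta K^{-p/r}$ exists exactly when $\Phi$ is unsatisfiable. Unsatisfiability would then lie in NP.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:norms}]
Take $X=\Sigma$ from Proposition \ref{prop:sigma}, with $\eta$ small, and let $\Pi$ be the orthogonal projector onto its image. Note that $\tr(\Pi\Sigma)=N$.

(i) If $\Phi$ is satisfiable, the decomposition $\Sigma=\EE\sigma\sigma^\top$ shows that the norm is at most $N^{1/2+1/s}$. Otherwise, every decomposition $\Sigma=\sum_jg_jf_j^\top$ satisfies
\[
N=\sum_j\ip{\Pi g_j}{f_j}\leq\sum_j\norm{\Pi g_j}_r\norm{f_j}_s\leq(\gamma_r+\eta)N^{1/r-1/2}\sum_j\norm{g_j}\,\norm{f_j}_s.
\]
The norm is then at least $N^{1/2+1/s}/(\gamma_r+\eta)$.

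(ii) Take $r=1$. If $\Phi$ is satisfiable, the norm is at most one. Otherwise, every sign vector $\omega$ satisfies
\[
\norm{\Pi\omega}^2=\ip{\omega}{\Pi\omega}\leq\norm{\Pi\omega}_1\leq(\gamma_1+\eta)\sqrt N\,\norm{\Pi\omega}.
\]
Hence $\tr(\Pi\,\omega'\omega^\top)=\ip{\Pi\omega}{\Pi\omega'}\leq(\gamma_1+\eta)^2N$ for all sign vectors $\omega,\omega'$. The norm of $\Sigma$ is then at least $(\gamma_1+\eta)^{-2}$, which tends to $\pi/2$ as $\eta\to0$.
\end{proof}

\subsection{The convex relaxation and its rounding}

\begin{lemma}\label{lem:relax}
We have $\Jrel\leq J_K^*$. For every fixed $\eta>0$ and rational data, one can compute in polynomial time the matrix $M$ of a feasible point of \eqref{eq:relax} whose value is at most $(1+\eta)\Jrel$.
\end{lemma}

\begin{proof}
Let $J(D)$ be finite, and let $(\cc_t,f_t)$ be optimal in \eqref{eq:lip} for the sample $x_t$. Then $\cc_t>0$, since $\norm{x_t}>\epsilon_t$. Put
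\[
M\coloneqq\frac1KDD^\top,\qquad u_t\coloneqq\frac1{\cc_t},\qquad z_t\coloneqq\frac{Df_t}{\kappa\,\cc_t}.
\]
As $s\geq2$, we have $\norm{f_t}\leq K^{1/2-1/s}\cc_t=\kappa\,\cc_t/\sqrt K$. So $z_t=K^{-1/2}Dh_t$ with $\norm{h_t}\leq1$, and hence $z_tz_t^\top\preceq M$. The other constraints of \eqref{eq:relax} are immediate, and the value of this point is $J(D)$.

For the second claim we may take $\kappa$ to be rational. Indeed, replacing $\kappa$ by a rational $\kappa'\in[1,\kappa]$ raises the value by a factor at most $(\kappa/\kappa')^p$, as one sees by multiplying the $u_t$ by $\kappa'/\kappa$. Conversely, a feasible point for $\kappa'$ becomes feasible for $\kappa$ when the $z_t$ are multiplied by $\kappa'/\kappa$.

Use $w_t\coloneqq u_tx_t-\kappa z_t$ as a variable in place of $z_t$, and fix $w_t=0$ whenever $\epsilon_t=\delta=0$. Let $u^\circ>0$ be a rational of polynomial length with $u^\circ\norm{x_t}\leq1/(2n)$ for all $t$. The point $M=I/(2n)$, $w_t=0$, $u_t=u^\circ$ is strictly feasible. Every feasible point has $\norm{z_t}\leq1$ and $u_t(\norm{x_t}-\epsilon_t)\leq\kappa+\delta$. Every point at least as good as the one above has $u_t\geq u^\circ T^{-1/p}$, so we may impose a smaller positive rational lower bound on the $u_t$.

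The feasible set is now a convex body with a known interior point and with inner and outer radii between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. On it the objective is convex, at least $2^{-\mathrm{poly}}$, and $2^{\mathrm{poly}}$-Lipschitz. The ellipsoid method \cite{GLS88} therefore applies.
\end{proof}

\begin{lemma}\label{lem:round}
For every $\eta\in\,]0,1/2[$ there is an integer $A$ with the following property. Given $K\geq An$ and $M\succeq0$ with $\tr M\leq1$, a randomized polynomial-time procedure returns $D\in\DD$ such that, with probability at least $3/4$,
\[
\norm{D^\top\lambda}_r\geq(1-\eta)^5\,\gamma_r\,\kappa\,\ip{\lambda}{M\lambda}^{1/2}\qquad\text{for all }\lambda\in\R^n.
\]
\end{lemma}

\begin{proof}
We use Dvoretzky's theorem for $\ell_r$, $1\leq r\leq2$, in its Gaussian form \cite{FLM77}. It gives a constant $A_0=A_0(r,\eta)$ such that, for $m\geq A_0n$, independent standard Gaussian vectors $g_1,\ldots,g_m\in\R^n$ satisfy
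\begin{equation}\label{eq:dvoretzky}
\Big(\frac1m\sum_{j=1}^m|\ip{w}{g_j}|^r\Big)^{1/r}\geq(1-\eta)\gamma_r\norm{w}\qquad\text{for all }w\in\R^n
\end{equation}
with probability at least $9/10$.

Put $m\coloneqq\lfloor\eta K\rfloor$, $M'\coloneqq(1-\eta)M+(\eta/n)I$ and $b_j\coloneqq(M')^{1/2}g_j$. The variables $\norm{b_j}^2$ have mean at most one and variance $2\tr\big((M')^2\big)\leq2$. For large $A$, Chebyshev's inequality gives $\frac1m\sum_j\norm{b_j}^2\leq(1-\eta)^{-2}$ with probability at least $9/10$. With probability at least $4/5$ we thus have both \eqref{eq:dvoretzky} and, since $r\leq2$,
\[
S\coloneqq\sum_{j=1}^m\norm{b_j}^r\leq m(1-\eta)^{-r}.
\]

Let $D$ contain $\lceil(K-m)\norm{b_j}^r/S\rceil$ copies of the unit vector $b_j/\norm{b_j}$ for each $j$. This uses at most $K$ columns, and the others are set to zero. On the above event,
\[
\norm{D^\top\lambda}_r^r\geq\frac{K-m}{S}\sum_{j=1}^m|\ip{\lambda}{b_j}|^r\geq(1-\eta)^{1+2r}K\gamma_r^r\,\ip{\lambda}{M'\lambda}^{r/2}.
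\]
Since $M'\succeq(1-\eta)M$, this proves the claim with $(1-\eta)^4$ in place of $(1-\eta)^5$. Since also $M'\succeq(\eta/n)I$, the spare factor and the spare probability absorb the errors made by working with polynomially many bits.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Choose $\eta$ so small that $\nu\coloneqq(1-\eta)^5\gamma_r$ satisfies $(1+\eta)\nu^{-p}\leq\rho$. Let $(M,(z_t)_t,(u_t)_t)$ be a feasible point of \eqref{eq:relax} with value at most $(1+\eta)\Jrel$; for rational data, Lemma \ref{lem:relax} computes such an $M$. Apply Lemma \ref{lem:round} to $M$. If the procedure succeeds, then for all $t$ and $\lambda$,
\begin{align*}
u_t\big(\ip{\lambda}{x_t}-\epsilon_t\norm{\lambda}\big)&\leq\kappa\ip{\lambda}{z_t}+\delta\norm{\lambda}\leq\kappa\ip{\lambda}{M\lambda}^{1/2}+\delta\norm{\lambda}\\
&\leq\nu^{-1}\big(\norm{D^\top\lambda}_r+\delta\norm{\lambda}\big),
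\end{align*}
where the last step also uses $\nu\leq1$. By \eqref{eq:duality}, $C_\delta(D,x_t,\epsilon_t)\leq(\nu u_t)^{-p}$. Averaging over $t$ and using Lemma \ref{lem:relax}, we conclude that
\[
\Jrel\leq J_K^*\leq J(D)\leq(1+\eta)\nu^{-p}\Jrel\leq\rho\,\Jrel\leq\rho\,J_K^*.\qedhere
\]
\end{proof}

\section{Conclusion}
For the costs $\norm{\cdot}_s^p$ with $2<s\leq\infty$, the exact duality of a single linear inverse problem has no efficiently checkable counterpart for the choice of the dictionary, unless $\mathrm{NP}=\mathrm{coNP}$. For sufficiently redundant dictionaries the loss is exactly $\gamma_r^{-p}$: a convex relaxation followed by Gaussian sampling comes arbitrarily close to this ratio, and doing better by any constant is NP-hard. The exact threshold at a fixed small redundancy is not determined here.

\end{document}
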